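# Irrelevant Features Cost a Teacher Only Logarithmically Many Labels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many labels a teacher must provide when only $k$ of a learner's $d$ real-valued features are needed. The teacher selects examples from a pool that the learner does not see, and the lesson must survive the addition of any other correctly labeled examples. A maximum-margin learner can need $d$ labels even for $k=1$, and a nearest-neighbor learner can need the whole pool. We construct one learner that needs at most $(1+\varepsilon)k\log_2 d+C$ labels. The target may be a linear classifier, decision tree or neural network on $k$ of the features. The constant $C$ depends only on $\varepsilon$ and the form of the target, and we assume nothing about margins, precision or pool size. The leading term is optimal up to a factor $2(1+\varepsilon)$. The learner fits every training set that the nearest-neighbor rule fits, so high capacity is compatible with a low risk from bad features.

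## 1 Introduction

A person who teaches a classifier supplies features as well as labels, and some of the features will turn out to be useless. Meek, Simard and Zhu (2016) asked what such features cost in labels, and they answered the question for two learners. For the one-nearest-neighbor rule, one bad feature can raise the cost without bound. For the maximum-margin linear rule, $d+1$ labels suffice with $d$ features. They suggested controlling the risk of featuring by lowering the capacity of the learner, or by adding features only in response to errors. In this paper we ask how much of this risk is unavoidable.

We keep their setting. The teacher knows the target and labels objects from a finite pool, and the learner sees only the featurized training set. We ask in addition that a teaching set be *robust*: it must still work when other correctly labeled objects from the pool are added. Interactive teaching needs this property, because labels from earlier rounds remain in the training set. It is also the standard test against collusion between teacher and learner (Goldman and Mathias 1996).

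Our main result, Proposition 3, is that one learner can be taught robustly with
$$(1+\varepsilon)\,k\log_2 d+C(h,\varepsilon)$$
labels whenever the target is given by a model $h$ on $k$ of the $d$ features. The model can be any parametric family described by arithmetic, comparisons and exponentials. The remaining features are arbitrary. The complexity of the model enters only the additive constant, and the bound grows by about $k$ labels when the number of features doubles. Every learner needs $\frac k2\lfloor\log_2(d/k)\rfloor$ labels in the worst case.

There are two obstacles. Ruling out all the wrong features can take a number of labels linear in $d$, so the learner must combine many candidate feature subsets. But each candidate has its own real parameters and its own support vectors, and the teacher cannot afford to label these separately. We let the candidates choose their parameters jointly, through the equilibria of a sequence of elections. A bounded set of examples nearly determines the outcome, however many candidates there are.

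The result is asymptotic in $d$. The constant from our proof is at least doubly exponential in the number of parameters of the model, and we make no claim about running time. We leave open the factor of two, and whether a bound polynomial in $k$ and $\log d$ jointly holds for linear targets.

## 2 Related Work

The closest work is that of Meek et al (2016). Their $d+1$ examples determine the maximum-margin hyperplane of the whole pool, so they form a robust teaching set. For sparse linear targets with unrestricted real features and an unseen pool, we know of no earlier robust bound that is sublinear in $d$. Liu et al (2016) teach linear learners with very few examples, but their teacher may synthesize points.

When the learner knows the pool, the optimal robust cost is the no-clash teaching dimension of Kirkpatrick et al (2019). It is $O(V^2)$ for classes of VC dimension $V$, by the bound of Hu et al (2017). This gives $O(k^2\log^2 d)$ for sparse linear targets. Hanneke and Shaeiri (2026) show that the quadratic bound is tight for general classes. For fixed $k$, we improve $\log^2 d$ to $\log d$ and also remove the need to know the pool.

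A second body of work concerns sample compression, where the decoder does not know the pool. Schemes of size $\tilde O(V^2)$ exist (Cai et al 2026), but they use side information and carry no robustness guarantee. Stable schemes (Bousquet et al 2020) do give robust teaching sets. Zhou et al (2026), building on work of Huang and Lu, obtain stable schemes of size $O(V\log^2(2+\ell/V))$ for Littlestone dimension $\ell$. That dimension is already infinite for thresholds on one real feature. The same fact prevents the use of attribute-efficient mistake bounds (Littlestone 1988).

Our proof uses several known ideas. The first stage of our learner is a block version of the halving algorithm. The second builds on stable lotteries in committee selection (Cheng et al 2020, Charikar et al 2024), in particular the game in which one candidate faces several independent draws (Charikar et al 2025). We compare two equilibria by adding their optimality conditions, as in Rosen (1965). We sparsify strategies by sampling, as in Moran and Yehudayoff (2016). The new step is to show that these elections can fix real parameters one at a time, in a way that boundedly many examples control.

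## 3 Teaching Sets, Models and Views

In this section we define the cost that we study and the targets that we teach. Logarithms are base two.

Let $X$ be a finite pool of objects with target $c^*:X\to\{0,1\}$. A *feature set* is a list $F=(f_1,\dots,f_d)$ of real functions on $X$, with $d\ge1$. An *example* is a pair $z=(u,y)\in\mathbb R^d\times\{0,1\}$, and a *sample* is a finite set of examples. The *featurized pool* is the sample $S=\{(F(x),c^*(x)):x\in X\}$, and training sets are its subsets. A *learner* $\mathcal L$ maps each sample $T$ to a classifier $\mathcal L(T):\mathbb R^d\to\{0,1\}$. It is told neither the pool nor the order in which the examples were labeled.

Following Meek et al, $T\subseteq S$ is a *concept teaching set* if $\mathcal L(T)$ is correct on all of $S$. The feature set is *sufficient* if such a $T$ exists. A training set $T$ is an *invalidation set* if $\mathcal L(T)$ errs on $T$, and the *invalidation cost* is the size of the smallest one.

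We call $T$ a *robust teaching set* if every $S'$ with $T\subseteq S'\subseteq S$ is a concept teaching set. The *robust specification cost* is the size of the smallest robust teaching set.

A set or function is *definable* if it is described by a first-order formula over the reals that uses real constants, $+$, $\times$, $<$ and $\exp$. For $k\ge1$, a *$k$-feature model* is a definable function
$$h:\mathbb R^{q}\times\mathbb R^k\to\{0,1\}$$
whose first argument is a vector of parameters. Examples are linear and polynomial classifiers, decision trees of a fixed size, nearest-neighbor rules with a fixed number of prototypes, and ReLU or sigmoid networks with a fixed architecture. We say that $F$ is *$h$-sufficient* if, for some parameters $\vartheta$ and indices $j_1,\dots,j_k$,
$$c^*(x)=h\big(\vartheta,(f_{j_1}(x),\dots,f_{j_k}(x))\big)\qquad\text{for all }x\in X.$$

A *view* is an arbitrary map $\phi_i:\mathbb R^d\to\mathbb R^k$. We work with a finite family of views $i\in I$ that have positive weights $w_i$ of total at most one. View $i$ *fits* a sample $B$ if some $\vartheta$ satisfies $h(\vartheta,\phi_i(u))=y$ for all $(u,y)\in B$. The *coordinate views* are the $d^k$ maps $u\mapsto(u_{j_1},\dots,u_{j_k})$, each of weight $d^{-k}$. Thus $F$ is $h$-sufficient exactly when a coordinate view fits $S$.

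We write $\mathcal L_{1NN}$ for the one-nearest-neighbor learner. We write $\mathcal L_{lin}$ for the maximum-margin linear learner, which outputs a constant when it sees only one class. These learners pay heavily for irrelevant features, and so does feature selection.

**Proposition 1.** *Let $d\ge2$. Each of the following occurs for some pool whose target is a threshold on one of $d$ features.*

*(a) Every concept teaching set for $\mathcal L_{1NN}$ is the whole pool, which can be arbitrarily large.*

*(b) Every concept teaching set for $\mathcal L_{lin}$ has at least $d$ examples.*

*(c) Given any learner whose output always depends on a single feature, its robust specification cost is at least $(d-1)/2$.*

## 4 A Voting Learner

In this section we describe a learner $\mathcal L_{vote}$ for a model $h$, a family of views and a number $\varepsilon>0$. It uses integers $m$ and $r$ and a number $\beta\in(0,1)$. These depend only on $h$ and $\varepsilon$ and are fixed in the Appendix. Put
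$$p=q+1,\qquad \alpha=2^{-m/(1+\varepsilon)},\qquad \eta=\beta/(4p).$$

### 4.1 Eliminating Views

For $J\subseteq I$, let $w(J)$ be its total weight and let $J[B]$ be the set of views in $J$ that fit $B$. Fix a total order on samples.

> **Algorithm 1: Eliminate**
>
> **Input:** a sample $S$.
> 1. Set $J=I$.
> 2. While $J\neq\emptyset$ and some $B\subseteq S$ has $|B|\le m$ and $w(J[B])\le\alpha\,w(J)$, replace $J$ by $J[B]$ for the first such $B$.
> 3. Return $J$.

Most of the surviving views may still fail to fit $S$. We will show only that together they have an advantage over guessing, under every distribution on $S$.

### 4.2 Electing Parameters

We add one parameter that lets a view abstain. For $\theta\in\mathbb R^p$ and $z=(u,y)$, the *score* $a_i(\theta,z)$ is $0$ if $\theta_1\le0$. Otherwise it is $+1$ if $h((\theta_2,\dots,\theta_p),\phi_i(u))=y$, and $-1$ if not. For a tuple $R$ of $r$ examples, $a_i(\theta,R)$ is the average score of its entries. Throughout, a distribution written in place of an argument denotes an expectation over that argument.

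For a prefix $t\in\mathbb R^j$ of a parameter vector, define its *value* on $R$ by
$$v_{i,j}(t,R)=\max\{a_i(\theta,R):(\theta_1,\dots,\theta_j)=t\}.$$
A tuple $Q$ of $r$ examples *proposes* a next parameter $s_{i,j}(t,Q)\in\mathbb R$ that loses no value on $Q$:
$$v_{i,j+1}\big((t,s_{i,j}(t,Q)),Q\big)=v_{i,j}(t,Q).$$
For each $j$, we take the proposal to be one fixed definable function of $t$ and of the image of $Q$ under the view. This is possible by Lemma 1(b).

Finally, let $\mathrm{win}(x;x',x'')$ be the probability that $x$ is the largest of the three numbers when ties are broken uniformly at random.

> **Algorithm 2: Elect**
>
> **Input:** a nonempty sample $S$ and a nonempty $J\subseteq I$.
> 1. Let $\omega$ be the distribution on $J$ proportional to $w$. Let $P_{i,0}$ be the point mass on the empty vector.
> 2. For $j=0,\dots,p-1$, do the following.
>    - With $i\sim\omega$ and $t\sim P_{i,j}$, and with independent $Q',Q''\sim\pi$, define
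>    $$U(Q,R)=\mathbb E\; v_{i,j+1}\big((t,s_{i,j}(t,Q)),R\big),$$
>    $$W_\pi(Q)=\mathbb E\;\mathrm{win}\big(s_{i,j}(t,Q);\,s_{i,j}(t,Q'),\,s_{i,j}(t,Q'')\big).$$
>    - Choose distributions $\pi$ and $\nu$ on $S^r$ such that, for every distribution $\rho$ on $S^r$,
>    $$U(\pi,\nu)\le U(\pi,\rho),\tag{E1}$$
>    $$U(\pi,\nu)+\eta W_\pi(\pi)\ge U(\rho,\nu)+\eta W_\pi(\rho).\tag{E2}$$
>    - Let $P_{i,j+1}$ be the law of $(t,s_{i,j}(t,Q))$, for independent $t\sim P_{i,j}$ and $Q\sim\pi$.
> 3. Let $g(z)=\mathbb E_{i\sim\omega}\,\mathbb E_{\theta\sim P_{i,p}}\,a_i(\theta,z)$. Return the classifier that labels $u$ by $1$ exactly when $g(u,1)>0$.

Lemma 4 shows that the equilibrium $(\pi,\nu)$ exists, and any rule for choosing among equilibria will do. The learner $\mathcal L_{vote}$ runs Algorithm 1 and then Algorithm 2 on its training set. It outputs the constant $0$ if the training set or $J$ is empty.

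The two payoffs have different roles. The payoff $U$ favors proposals that keep a good value on every test tuple $R$. The payoff $W$ is the vote share in a three-way election, where the voters are the pairs $(i,t)$ and each voter supports the largest proposal. This second payoff forces any two approximate equilibria to look alike to most voters. A two-way election would not do so: the shares of $\pi$ against $\pi'$ and of $\pi'$ against $\pi$ would always sum to one, however different the two distributions were.

## 5 Bounding Specification Costs and Teaching Costs

In this section we state our bounds. The proofs are in the Appendix.

### 5.1 Bounding Robust Specification Costs

The voting learner needs about one label for each bit in the description of a correct view.

**Proposition 2.** *For every $k$-feature model $h$ and $\varepsilon>0$ there is a constant $C$ with the following property. For every $d$, every weighted family of views, and every featurized pool fit by a view $i$, the robust specification cost for $\mathcal L_{vote}$ is at most*
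$$(1+\varepsilon)\log(1/w_i)+C.$$

With the coordinate views, this is $(1+\varepsilon)k\log d+C$. Our main result shows that the learner need not know $k$, the model or $\varepsilon$.

**Proposition 3 (main result).** *There is a learner $\mathcal L_*$ with the following two properties.*

*(a) It is correct on every training set in which no point has both labels.*

*(b) For every $k$-feature model $h$ and $\varepsilon>0$ there is a constant $C$ such that, for every pool, every target and every $h$-sufficient set of $d$ features, the robust specification cost for $\mathcal L_*$ is at most*
$$(1+\varepsilon)\,k\log d+C.$$

By (a), a feature set is sufficient for $\mathcal L_*$ exactly when it distinguishes objects with different labels. Otherwise its invalidation cost is two. In these respects $\mathcal L_*$ behaves as $\mathcal L_{1NN}$ does. The unbounded risk of $\mathcal L_{1NN}$ is therefore not a consequence of its capacity.

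The leading term cannot be improved by much more than a factor of two. This follows from the degree argument of Kirkpatrick et al (2019).

**Proposition 4.** *For every learner and all $d\ge 2k$, there is a pool whose target is linear in $k$ of $d$ Boolean features and whose robust specification cost is at least $\frac k2\lfloor\log(d/k)\rfloor$. This holds even if the learner knows the unlabeled pool.*

| Learner | Robust specification cost | Invalidation cost |
|---|---|---|
| $\mathcal L_{1NN}$ | unbounded (Proposition 1) | $2$ |
| $\mathcal L_{lin}$ | at least $d$ (Proposition 1), at most $d+1$ | at most $d+2$ |
| $\mathcal L_*$ | at most $(1+\varepsilon)k\log d+C$ (Proposition 3) | $2$ |
| any learner | at least $\frac k2\lfloor\log(d/k)\rfloor$ (Proposition 4) | |

*Table 1: Worst-case specification costs for targets that are linear in $k$ of $d$ features, and invalidation costs for insufficient feature sets. The bound $d+1$ and the first two invalidation costs are from Meek et al (2016) and Meek (2016).*

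### 5.2 Bounding Teaching Costs

In the Open-Featuring protocol of Meek et al, features and labels may be added in any order. Proposition 3 bounds the labels needed to finish once the features are $h$-sufficient. By robustness, the bound holds whatever was labeled earlier.

In their Error-Driven-Featuring protocol, a feature may be added only while the training set is an invalidation set. The same bound controls each round of this protocol, however poorly the earlier features were chosen.

**Proposition 5.** *Let $h$ be a $k$-feature model that can express the constant $0$, and use $\mathcal L_{vote}$ with the coordinate views. From any state of the Error-Driven-Featuring protocol with $d\ge1$ features, at most $(1+\varepsilon)k\log d+C(h,\varepsilon)$ further labels turn the training set into a concept teaching set or an invalidation set. If the features are $h$-sufficient, no training set is an invalidation set.*

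## 6 Appendix

This section contains the proofs. All distributions on examples, tuples and parameters have finite support.

Call a function *simple* if it is definable and takes finitely many values, all in $[-1,1]$. Simple functions are closed under maximizing over some variables and under substituting definable maps. Finitely many simple functions $\psi(x,\xi)$ can be merged into one by adding a selector coordinate to $\xi$.

The functions $a_i$, $v_{i,j}$ and $s_{i,j}$ depend on $i$ only through the images $(\phi_i(u),y)$ of the examples. As functions of those images, they do not depend on $d$ or on the views. The first two are simple and the third is definable.

Our first lemma collects published facts. The real field with $\exp$ is o-minimal (Wilkie 1996). Parts (a) and (b) and the first sentence of (c) are then in Chapters 3, 6 and 5 of van den Dries (1998), respectively. The rest of (c) is the theorem of Vapnik and Chervonenkis (1971), applied to each level set.

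**Lemma 1.** *Let $\psi(x,\xi)$ be simple.*

*(a) If $x$ is a single real variable, there is a $b$ such that, for every $\xi$, the line splits into at most $b$ intervals or points on each of which $\psi(\cdot,\xi)$ is constant.*

*(b) A definable family of nonempty sets has a definable choice function.*

*(c) For each $c$, the sets $\{x:\psi(x,\xi)=c\}$, indexed by $\xi$, have finite VC dimension. Hence for every $\delta>0$ there is an $N$ such that, for every distribution $\mu$, the empirical distribution $\hat\mu$ of $N$ independent draws satisfies*
$$\mathbb E\sup_\xi|\psi(\hat\mu,\xi)-\psi(\mu,\xi)|\le\delta.$$

The next lemma fixes $m$ and $\beta$.

**Lemma 2.** *There are $m$ and $\beta\in(0,1)$, depending only on $h$ and $\varepsilon$, with the following property. If Algorithm 1 returns $J\ne\emptyset$ on $S$, then*
$$\mathbb E_{i\sim\omega}\max_\theta a_i(\theta,\mu)\ge\beta\qquad\text{for every distribution }\mu\text{ on }S.\tag{1}$$

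**Proof.** Choose $\gamma\in(0,1/4)$ with $\frac12+2\gamma<2^{-1/(1+\varepsilon)}$. Let $V$ be the VC dimension of the classifiers $h(\vartheta,\cdot)$, and put $n=m^2$. Take $m$ large enough that both of the following hold.

- $2(n+1)^V(\frac12+2\gamma)^m\le\alpha/2$.
- A binomial variable with $n-m$ trials and success probability at least $\frac12-\gamma$ is at least $(\frac12-2\gamma)n$ with probability at least $\frac12$.

The first holds for large $m$ by the choice of $\gamma$, and the second by the law of large numbers.

Fix $\mu$. Call a view *poor* if every classifier $h(\vartheta,\phi_i(\cdot))$ has $\mu$-error above $\frac12-\gamma$. Draw $n$ independent examples from $\mu$, and let $B$ be the set of the first $m$.

For a poor view $i$, let $\mathcal E$ be the event that one of its classifiers makes no error on the first $m$ draws and at least $(\frac12-2\gamma)n$ errors in all. If $i$ fits $B$, choose a fitting classifier as a function of $B$ and test it on the remaining draws. This shows that $\Pr(\mathcal E)\ge\frac12\Pr(i\text{ fits }B)$.

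Now fix the $n$ draws and put them in a uniformly random order, which does not change their joint law. By Sauer's lemma there are at most $(n+1)^V$ error patterns. A pattern with at least $(\frac12-2\gamma)n$ errors has none in the first $m$ places with probability at most $(\frac12+2\gamma)^m$. Therefore
$$\Pr(i\text{ fits }B)\le2(n+1)^V(\tfrac12+2\gamma)^m\le\alpha/2.$$

Since the loop has stopped, $\omega(J[B])>\alpha$ for every outcome $B$. Taking expectations shows that the views that are not poor have $\omega$-mass at least $\alpha/2$. Each of them can score at least $2\gamma$, and every other view can score $0$ by abstaining. So (1) holds with $\beta=\alpha\gamma$. ∎

With $\beta$ and $\eta$ fixed, Lemma 1(c) gives an $r$ such that, for every view $i$ and every distribution $\mu$ on examples,
$$\mathbb E_{Q\sim\mu^r}\sup_\theta|a_i(\theta,Q)-a_i(\theta,\mu)|\le\eta.\tag{2}$$

We next prove the property of three-way elections that we need. For distributions $\lambda$ and $\lambda'$ on $\mathbb R$, let $\Phi(\lambda;\lambda')=\mathbb E\,\mathrm{win}(x;x',x'')$, where $x\sim\lambda$ and $x',x''\sim\lambda'$ are independent. By symmetry $\Phi(\lambda;\lambda)=\frac13$. It follows that $W_\pi(\pi)=\frac13$ for every $\pi$.

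**Lemma 3.** *Let $\kappa$ be the largest absolute difference between the distribution functions of $\lambda$ and $\lambda'$. Then*
$$\Phi(\lambda;\lambda')+\Phi(\lambda';\lambda)\ge\tfrac23+\tfrac13\kappa^3.$$

**Proof.** Let $x_1<\dots<x_n$ be the points of the two supports. Spread the mass at $x_l$ uniformly over $[l-1,l]$. This preserves the order of distinct points and breaks ties uniformly. The resulting distribution functions $G$ and $H$ are continuous and piecewise linear on $[0,n]$, and
$$\Phi(\lambda;\lambda')=\int H^2\,dG,\qquad \Phi(\lambda';\lambda)=\int G^2\,dH,\qquad \int G^2\,dG=\int H^2\,dH=\tfrac13.$$
Put $D=G-H$ and $M=G+H$. Since $D$ vanishes at both ends, integration by parts gives
$$\Phi(\lambda;\lambda')+\Phi(\lambda';\lambda)-\tfrac23=-\int(G^2-H^2)\,dD=-\int MD\,dD=\tfrac12\int D^2\,dM.$$
Both $G$ and $H$ are nondecreasing, so $dM\ge|dD|$. Also $|D|$ goes from $0$ to $\kappa$ and back to $0$, so $\int D^2\,|dD|\ge2\kappa^3/3$. ∎

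**Lemma 4.** *The equilibria in Algorithm 2 exist. If (1) holds, then $g(z)\ge\beta/2$ for every $z\in S$.*

**Proof.** Map $(\pi,\nu)$ to the set of pairs of distributions $(\tilde\pi,\tilde\nu)$ in which $\tilde\pi$ maximizes $U(\cdot,\nu)+\eta W_\pi(\cdot)$ and $\tilde\nu$ minimizes $U(\pi,\cdot)$. Both objectives are linear, with coefficients continuous in $(\pi,\nu)$. This correspondence on a product of two simplices therefore has nonempty convex values and a closed graph. Kakutani's theorem gives a fixed point, and a fixed point satisfies (E1) and (E2).

We show by induction on $j$ that
$$\mathbb E_{i\sim\omega}\,\mathbb E_{t\sim P_{i,j}}\,v_{i,j}(t,R)\ge\beta-2j\eta\qquad\text{for all }R\in S^r.\tag{3}$$
For $j=0$, this is (1) for the empirical distribution of $R$.

Assume (3) for $j$, and let $(\pi,\nu)$ be the equilibrium of round $j$. Let $\mu$ be the law of a uniformly random entry of $R\sim\nu$. Given $i$, $t$ and $Q$, choose a $\theta$ that extends $(t,s_{i,j}(t,Q))$ and has $a_i(\theta,Q)=v_{i,j}(t,Q)$. Then
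$$v_{i,j+1}\big((t,s_{i,j}(t,Q)),\nu\big)\ \ge\ a_i(\theta,\mu)\ \ge\ v_{i,j}(t,Q)-\sup_{\theta'}|a_i(\theta',Q)-a_i(\theta',\mu)|.$$
Average over $i$, $t$ and an independent $Q\sim\mu^r$. By (2) and (3), we get $U(\mu^r,\nu)\ge\beta-2j\eta-\eta$.

Now (E2) with $\rho=\mu^r$ gives
$$U(\pi,\nu)\ge U(\mu^r,\nu)-\eta/3\ge\beta-2(j+1)\eta.$$
By (E1), $U(\pi,R)\ge U(\pi,\nu)$ for every $R\in S^r$. This proves (3) for $j+1$.

Finally, take $j=p$ and $R=(z,\dots,z)$ to get $g(z)\ge\beta-2p\eta=\beta/2$. ∎

We come to the central lemma. It compares a run of Algorithm 2 on $S$ with a run on a nonempty $S'\subseteq S$ that uses the same $J$. We mark the objects of the second run with primes. For a simple function $\psi(t,\xi)$ with $t\in\mathbb R^j$, put
$$\Delta_j(\psi)=\mathbb E_{i\sim\omega}\sup_\xi\big|\psi(P_{i,j},\xi)-\psi(P'_{i,j},\xi)\big|.$$

**Lemma 5.** *Fix $h$ and $\varepsilon$. For every $0\le j\le p$, every simple $\psi$ and every $\delta>0$, there is a constant $K$ with the following property. For every $d$, every family of views, every nonempty $J$ and every run on a nonempty $S$, there is a $T\subseteq S$ with $|T|\le K$ such that $\Delta_j(\psi)\le\delta$ for every run on a nonempty $S'$ with $T\subseteq S'\subseteq S$.*

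**Proof.** We use induction on $j$, for all $\psi$ and $\delta$ at once. For $j=0$ the two distributions are equal, so we take $T=\emptyset$.

Assume the claim for $j$, and let $\psi$ and $\delta$ be given for $j+1$. Let $b$ be the bound of Lemma 1(a) for $\psi$ as a function of coordinate $j+1$. Choose $\sigma>0$ with
$$2b\,(18\sigma/\eta)^{1/3}+\sigma\le\delta.$$
Let $(\pi,\nu)$ and $(\pi',\nu')$ be the equilibria of round $j$ in the two runs. We extend $U'$ and $W'$ to all of $S^r$ by their defining formulas.

*Step 1: the two games are close.* Drop the index $i$ and regard tuples through their images under a view. The following functions of $t\in\mathbb R^j$ are simple, with the remaining arguments as parameters:
$$\begin{aligned}
\psi_1(t;Q,\xi)&=\psi\big((t,s_j(t,Q)),\xi\big),\\
\psi_2(t;Q,R)&=v_{j+1}\big((t,s_j(t,Q)),R\big),\\
\psi_3(t;Q,Q',Q'')&=\mathrm{win}\big(s_j(t,Q);s_j(t,Q'),s_j(t,Q'')\big).
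\end{aligned}$$
Merge them and apply the induction hypothesis with accuracy $\sigma$. This gives a set $T_0$ of bounded size such that $\Delta_j(\psi_l)\le\sigma$ for $l=1,2,3$ whenever $T_0\subseteq S'\subseteq S$. In particular, for all $Q,R\in S^r$ and every distribution $\rho$ on $S^r$,
$$|U(Q,R)-U'(Q,R)|\le\sigma,\qquad |W_\rho(Q)-W'_\rho(Q)|\le\sigma.\tag{4}$$

*Step 2: the teacher samples the equilibrium.* Let $\hat\pi$ and $\hat\nu$ be the empirical distributions of $N$ independent draws from $\pi$ and from $\nu$. Consider the three quantities
$$\sup_Q|U(Q,\hat\nu)-U(Q,\nu)|,\qquad\sup_R|U(\hat\pi,R)-U(\pi,R)|,\qquad\sup_\rho|W_\rho(\hat\pi)-W_\rho(\pi)|.\tag{5}$$
Each is at most an $\omega$-average of suprema of the kind in Lemma 1(c). The function there is $\psi_2$ or $\psi_3$, the variable is the image of the sampled tuple, and the parameter consists of $t$ and the other tuples.

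So there is an $N$, independent of $d$, $S$ and the views, for which each quantity has expectation at most $\sigma/3$. Fix an outcome in which all three are at most $\sigma$.

Let $T$ consist of $T_0$ and the at most $2Nr$ examples in the sampled tuples. It depends only on the run on $S$. From now on assume $T\subseteq S'\subseteq S$. Then $\hat\pi$ and $\hat\nu$ are available strategies in the primed game, and $\pi'$ and $\nu'$ are available in the unprimed game.

*Step 3: comparing the equilibria.* Put $A=U(\pi,\nu)$ and $A'=U'(\pi',\nu')$. Using (4), the bounds on (5), and (E1) in the primed and unprimed games respectively, we have
$$U(\pi',\nu)\ge U'(\pi',\hat\nu)-2\sigma\ge A'-2\sigma,$$
$$U'(\hat\pi,\nu')\ge U(\pi,\nu')-2\sigma\ge A-2\sigma.$$
Apply (E2) with $\rho=\pi'$ in the unprimed game and with $\rho=\hat\pi$ in the primed game. This gives
$$\eta\big(W_\pi(\pi')-\tfrac13\big)\le A-U(\pi',\nu)\le A-A'+2\sigma,$$
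$$\eta\big(W'_{\pi'}(\hat\pi)-\tfrac13\big)\le A'-U'(\hat\pi,\nu')\le A'-A+2\sigma.$$
By (4) and the bounds on (5), we also have $W'_{\pi'}(\hat\pi)\ge W_{\pi'}(\pi)-2\sigma$. Adding the last two displays and using $\eta\le1$, we obtain
$$W_\pi(\pi')+W_{\pi'}(\pi)-\tfrac23\le6\sigma/\eta.\tag{6}$$

For each $(i,t)$, let $\lambda_{i,t}$ and $\lambda'_{i,t}$ be the laws of $s_{i,j}(t,Q)$ under $Q\sim\pi$ and $Q\sim\pi'$. Let $\kappa_{i,t}$ be the largest absolute difference between their distribution functions. The left side of (6) is the expectation, over $i\sim\omega$ and $t\sim P_{i,j}$, of
$$\Phi(\lambda'_{i,t};\lambda_{i,t})+\Phi(\lambda_{i,t};\lambda'_{i,t})-\tfrac23.$$
Lemma 3 and Jensen's inequality now give
$$\mathbb E\,\kappa_{i,t}\le(18\sigma/\eta)^{1/3}.$$

*Step 4: adding the new parameter.* The laws $\lambda_{i,t}$ and $\lambda'_{i,t}$ differ by at most $2\kappa_{i,t}$ on any interval or point. By the choice of $b$, their expectations of $x\mapsto\psi((t,x),\xi)$ differ by at most $2b\kappa_{i,t}$, for every $\xi$.

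Pass from $P_{i,j+1}$ to $P'_{i,j+1}$ in two moves. First replace $\pi$ by $\pi'$, keeping $P_{i,j}$. Then replace $P_{i,j}$ by $P'_{i,j}$, keeping $\pi'$. Since $Q$ is independent of $t$, the second move contributes at most $\Delta_j(\psi_1)$. Hence
$$\Delta_{j+1}(\psi)\le2b\,\mathbb E\,\kappa_{i,t}+\Delta_j(\psi_1)\le2b\,(18\sigma/\eta)^{1/3}+\sigma\le\delta.\qquad∎$$

We now combine the two stages.

**Lemma 6.** *There is a constant $C=C(h,\varepsilon)$ with the following property. Let $S$ be a nonempty sample. Let $w_*$ be the weight of any view that fits $S$, or the smallest weight if no view does. Then there is a nonempty $T\subseteq S$ with*
$$|T|\le(1+\varepsilon)\log(1/w_*)+C$$
*such that, whenever $T\subseteq S'\subseteq S$:*

*(a) Algorithm 1 returns the same set $J$ on $S'$ as on $S$;*

*(b) if $J\ne\emptyset$, then $\mathcal L_{vote}(S')$ is correct on all of $S$.*

**Proof.** Let $B_1,\dots,B_\ell$ be the sets that Algorithm 1 chooses on $S$, and put their examples in $T$.

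Suppose that the runs on $S$ and $S'$ have agreed so far. Every subset of $S'$ that passes the test in the loop also passes it in the run on $S$. If the run on $S$ continues, its next choice lies in $S'$, so that choice is also first for $S'$. If the run on $S$ stops, so does the run on $S'$. This proves (a).

Suppose $\ell\ge1$. Before the last step, the current set of views is nonempty, contains every view that fits $S$, and has weight at most $\alpha^{\ell-1}$. Thus $w_*\le\alpha^{\ell-1}$. The number of examples used so far is therefore at most
$$m\ell\le m+(1+\varepsilon)\log(1/w_*).$$
If $J=\emptyset$, then $T$ is already nonempty and we are done.

If $J\neq\emptyset$, add to $T$ one example of $S$ and the set given by Lemma 5 for $j=p$, the score function and $\delta=\beta/4$. Lemmas 2 and 4 give $g(z)\ge\beta/2$ for all $z\in S$. Lemma 5 gives $|g(z)-g'(z)|\le\beta/4$. Hence $g'(z)>0$ for all $z\in S$. Since $g'(u,0)=-g'(u,1)$, the classifier learned from $S'$ is correct on $S$. ∎

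**Proposition 2.** *If view $i$ fits the featurized pool, the robust specification cost for $\mathcal L_{vote}$ is at most $(1+\varepsilon)\log(1/w_i)+C$.*

**Proof.** Algorithm 1 never removes a view that fits $S$, so $J\ne\emptyset$. Apply Lemma 6 with $w_*=w_i$. ∎

**Proposition 3.** *There is a learner $\mathcal L_*$ that (a) is correct on every training set in which no point has both labels, and (b) has robust specification cost at most $(1+\varepsilon)k\log d+C(h,\varepsilon)$ for every $k$-feature model $h$, every $\varepsilon>0$ and every $h$-sufficient set of $d$ features.*

**Proof.** Only countably many models are definable without real constants. List them as $h_1,h_2,\dots$, where $h_l$ has $k_l$ features. Turning constants into parameters shows that every $k$-feature model is obtained by fixing some parameters of an $h_l$ with $k_l=k$.

For each $n$, merge $h_1,\dots,h_n$ into one model. If its first input is an index $l\le n$, it applies $h_l$ to the next $k_l$ inputs and to an initial segment of the parameters. Otherwise it outputs $0$. Give it the views
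$$u\mapsto(l,u_{j_1},\dots,u_{j_{k_l}},0,\dots,0),\qquad\text{with weights }\frac1{n\,d^{k_l}}.$$
Call the voting learner for this model, these views and accuracy parameter $1/n$ the learner of *level $n$*. Let $C_n$ be its constant in Lemma 6, which does not depend on $d$.

Let $n(d)$ be the largest $n\le\log d$ with $C_n\le\sqrt{\log d}$, or $1$ if there is none. Every fixed $n$ qualifies for large $d$, so $n(d)\to\infty$.

The learner $\mathcal L_*$ outputs $0$ if its training set is empty or has a point with both labels. Otherwise it runs Algorithm 1 at levels $n(d),n(d)+1,\dots$ until the result is nonempty, and it then runs Algorithm 2 at that level.

This search ends. For any fixed length, the model that compares its $d$ inputs with a stored list of points is among the $h_l$, and a long enough list fits the training set. Lemma 6(b), with $S$ and $S'$ both equal to the training set, then proves (a).

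For (b), fix $h$ and $\varepsilon$. Choose $l$ so that $h$ is obtained from $h_l$ and $k_l=k$. Let $S$ be a featurized pool with $h$-sufficient features. If $n=n(d)\ge\max(l,2)$, then a view of weight $1/(nd^k)$ fits $S$ at the first level tried. By Lemma 6, the robust specification cost is at most
$$\big(1+\tfrac1{n(d)}\big)\big(k\log d+\log\log d\big)+\sqrt{\log d}.$$
So there is a $d_0=d_0(h,\varepsilon)$ such that the cost is at most $(1+\varepsilon)k\log d$ for all $d\ge d_0$.

For $d<d_0$, the search on $S$ ends by level $\max(l,n(d))$. Let $T$ be the union of the sets of Lemma 6 over the levels visited. By Lemma 6(a), the search on any $S'$ between $T$ and $S$ ends at the same level. By Lemma 6(b), its output is correct on $S$. The size of $T$ is bounded in terms of $d$ and $l$ alone. Take $C$ to be the largest of these bounds over the finitely many $d<d_0$. ∎

**Proposition 5.** *If $h$ can express the constant $0$, then at most $(1+\varepsilon)k\log d+C$ further labels turn any training set into a concept teaching set or an invalidation set for $\mathcal L_{vote}$. If the features are $h$-sufficient, there is no invalidation set.*

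**Proof.** Apply Lemma 6 to the featurized pool $S$, with $w_*=d^{-k}$. Add $T$ to the current training set to obtain $S'$. If $J\ne\emptyset$, then $S'$ is a concept teaching set. If $J=\emptyset$, then no view fits $S'$, so $S'$ contains a positive example. The learner outputs $0$ and errs on that example.

If the features are $h$-sufficient, then some view fits every training set, so Algorithm 1 returns a nonempty set. Lemma 6(b), applied to the training set itself, shows that the learner makes no training error. ∎

**Proposition 4.** *Every learner has robust specification cost at least $\frac k2\lfloor\log(d/k)\rfloor$ for some target that is linear in $k$ of $d\ge2k$ Boolean features.*

**Proof.** Let $\ell=\lfloor\log(d/k)\rfloor$ and $n=k\ell$. Let $X$ consist of $k$ blocks of $\ell$ objects. Take as features the indicators of all subsets of each block, and pad this list of $k2^\ell\le d$ features with constants. Every labeling of $X$ is a disjunction of $k$ features, so it is linear in them.

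Choose a robust teaching set for each of the $2^n$ labelings. If some labeling has none, the claim already holds. Suppose that two labelings differ only at $x$. Then one of their teaching sets contains $x$, since otherwise the union of the two sets would have to teach both labelings.

There are $n2^{n-1}$ such pairs, and each example in each teaching set accounts for at most one pair. So some teaching set has at least $n/2$ examples. The objects and features are the same for all the labelings, so knowing them does not help the learner. ∎

**Proposition 1.** *For thresholds on one of $d\ge2$ features, (a) $\mathcal L_{1NN}$ can need the whole pool, (b) $\mathcal L_{lin}$ can need $d$ examples, and (c) a learner whose output depends on a single feature can need $(d-1)/2$ examples to be taught robustly.*

**Proof.** (a) For $l=1,\dots,n$, let $y_l=l\bmod2$, and take the point $(y_l/2,l,0,\dots,0)$ with label $y_l$. A nonempty proper subset omits some point whose index is adjacent to an included one. The nearest training points to that omitted point have adjacent indices, so it receives the wrong label. For large $n$, the empty training set also fails under any constant default.

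(b) Let $o_1,\dots,o_d\in\mathbb R^{d-1}$ be unit vectors with pairwise inner products $-1/(d-1)$. Put $u_l=(1/d,o_l)$, so that $u_l\cdot u_{l'}<0$ for $l\ne l'$. Label each $u_l$ by $1$ and each $-u_l$ by $0$. The sign of the first feature gives the target.

A set of fewer than $d$ examples omits both $u_l$ and $-u_l$ for some $l$. If it does not contain both classes, the output is constant and is wrong on the pool. Otherwise the maximum-margin normal $\mathbf w$ is a positive multiple of the difference between the closest points of the two convex hulls. It is therefore a nonzero nonnegative combination of the $u_{l'}$ with $l'\ne l$. Hence $\mathbf w\cdot u_l<0<\mathbf w\cdot(-u_l)$, and no offset labels both omitted points correctly.

(c) We use the pair-counting argument given for proper stable compression in arXiv:2612.44200. Let $S_l$ consist of the all-ones vector with label $1$ and the standard basis vectors $e_{l'}$, $l'\ne l$, with label $0$. Feature $l$ is the only single feature that separates $S_l$. Let $T_l$ be a robust teaching set for $S_l$. If there is none, the claim already holds.

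Suppose that $l\ne l'$, that $T_l$ omits $e_{l'}$, and that $T_{l'}$ omits $e_l$. Then $T_l\cup T_{l'}$ lies in both pools, so the learner's output on it is correct on both. No function of a single feature is. Thus $\sum_l|T_l|\ge\binom d2$, and some $T_l$ has at least $(d-1)/2$ examples. ∎
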